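\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\setC}{\mathbb C}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Late departure from the imaginary axis of perturbed defective eigenvalues of Hamiltonian matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $H$ and $T$ be complex Hamiltonian matrices of size $2n$. If an eigenvalue of $H+tT$ starts on the imaginary axis and leaves it for small $t>0$, its real part has an exact order $t^\nu$. We prove that $\nu\le\frac32n(n-1)+1$. When Lidskii's generic condition holds and the eigenvalue comes from Jordan blocks of a fixed size $\rho$, the largest possible $\nu$ is $\frac{3}{2\rho}n^2+O(n)$. Among such pencils with distinct eigenvalues, the same formula gives the largest order of growth of the eigenvalue's condition number. If both off-diagonal blocks of $H+tT$ are negative semidefinite for small $t\ge0$, as in linear quadratic control, the largest possible $\nu$ is exactly $n^2$.
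\end{abstract}

\section{Introduction}
Passivity of a linear system and the existence of stabilizing solutions of Riccati equations depend on whether a Hamiltonian matrix has eigenvalues on the imaginary axis. One therefore wants to know whether such an eigenvalue stays on the axis when $H$ is replaced by $H+tT$, where $T$ is Hamiltonian and $t>0$ is small \cite{MehX08,MehX23}.

Building on \cite{Lid66,MorBO97,Xu23}, Xu \cite{Xu25} developed a structured perturbation theory for a defective eigenvalue $\imath\alpha$ under a generic condition. The Jordan blocks of size $\rho$ produce eigenvalues
\[
\imath\bigl(\alpha+\mu t^{1/\rho}+o(t^{1/\rho})\bigr),
\]
where $\mu^\rho$ is an eigenvalue of a small matrix $S_\rho$. If $\mu$ is not real, the eigenvalue leaves the axis. If $\mu$ is real and $\mu^\rho$ is semisimple with all its signs equal, it stays. The remaining cases depend on higher order terms \cite[Remark 4 and Section 4.3]{Xu25}. When $\mu^\rho$ is simple, it is also shown there that the indefinite inner product of the associated eigenvectors has order $t^{1-1/\rho}$.

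It is natural to try to settle the remaining cases by computing a few more terms. We determine how far the expansion may have to be carried before the departure becomes visible. Let the matrices be complex of size $2n$, and let $t^\nu$ be the order of the real part of a departing eigenvalue.
\begin{enumerate}
\item[(a)] For every Jordan structure and every Hamiltonian $T$, one has $\nu\le\frac32n(n-1)+1$. Under the generic condition this bound can be divided by $\rho$.
\item[(b)] For every fixed $\rho$ there are examples satisfying the generic condition with $\nu=\frac3{2\rho}n^2-O(n)$. In all of them the eigenvalue has just two Jordan blocks, both of size $\rho$, and $S_\rho=I_2$.
\item[(c)] In these examples the exponent $1-1/\rho$ for the eigenvectors is replaced by $\frac3{2\rho}n^2+O(n)$. For generic pencils with distinct eigenvalues this is again the worst case.
\item[(d)] For the Hamiltonian matrices of linear quadratic control, the largest $\nu$ is exactly $n^2$. Under the generic condition with real $\mu$, it is exactly $(n^2-\rho+1)/\rho$ whenever $n\ge2$ and $\rho$ divides $n$.
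\end{enumerate}

The closest earlier work on bounds of this size concerns singular points of type $A_j$ on complex plane curves of degree $d$; see the survey \cite{GreS20}. Gusein-Zade and Nekhoroshev \cite{GusN00} proved $j\le\frac34d^2+O(d)$. We extend their argument to ramified branches through points of any multiplicity. Their examples and those of Orevkov \cite{Ore12} have $j\sim\frac{15}{28}d^2$ and $j\sim\frac7{12}d^2$. This is not enough for (b), so we construct a suitable real curve directly. The construction borrows from Persson \cite{Per82} the idea of pulling back, by a power map, a conic tangent to three lines. Hermitian determinantal representations of smooth real curves were studied by Vinnikov \cite{Vin93}. We need one for a singular curve, with prescribed Jordan structure and prescribed $S_\rho$, and we give an elementary proof that it exists. The upper bound in (d) applies B\'ezout's theorem to a sum of squares, in the spirit of \cite{Kol99}.

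Section~\ref{sec2} collects definitions and known results. Section~\ref{sec3} treats $\Delta$-Hermitian matrices and contains the general bounds and the construction. Section~\ref{sec4} transfers them to Hamiltonian matrices and proves (d). Section~\ref{sec5} lists what remains open.

We write $\imath=\sqrt{-1}$. Fractional powers of $t>0$ are taken positive. For a Puiseux series $f$, the lowest exponent is $\ord f$, with a subscript if the variable is not $t$. For a matrix of polynomials or series, $A^\sharp$ is obtained by transposing and conjugating all coefficients. A {\em unit} is a holomorphic germ that does not vanish at the origin. A polynomial or germ is {\em reduced} if it has no multiple factor.

\section{Preliminaries}\label{sec2}
For an invertible Hermitian $\Delta$, we call $C$ {\em $\Delta$-Hermitian} if $\Delta C$ is Hermitian. We call $H$ {\em Hamiltonian} if $J_nH$ is Hermitian, where $J_n=\left[\begin{smallmatrix}0&I_n\\-I_n&0\end{smallmatrix}\right]$. This is equivalent to $-\imath H$ being $(-\imath J_n)$-Hermitian.

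A polynomial in two variables is {\em admissible of degree $d$} if it has total degree $d$ and is monic of degree $d$ in the first variable. Its factors are admissible up to scalars. If $C,D\in\setC^{2n\times2n}$ are $\Delta$-Hermitian, then
\[
p(\lambda,t)=\det(\lambda I-C-tD)
\]
is admissible of degree $2n$ and has real coefficients. Its roots are convergent Puiseux series in $t$.

Let $\alpha$ be a real eigenvalue of $C$ whose largest Jordan block has size $m$, and write $D$ in a Jordan basis of $C$. Let $W_j$ be the submatrix formed by the last rows and first columns of those blocks of $\alpha$ that have size at least $j$. The {\em generic condition} is that $W_1,\ldots,W_m$ are invertible. Let $S_\rho$ be the Schur complement of $W_{\rho+1}$ in $W_\rho$, with $S_m=W_m$.

\begin{lemma}[\cite{Lid66,MorBO97}, {\cite[Theorem 8]{Xu25}}]\label{lem:lid}
Under the generic condition, the eigenvalues of $C+tD$ that tend to $\alpha$ have the form
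\begin{equation}\label{lead}
\lambda(t)=\alpha+\mu t^{1/\rho}+o(t^{1/\rho}),\qquad\mu\ne0,
\end{equation}
where $\rho$ is a Jordan block size of $\alpha$ and $\mu^\rho$ is an eigenvalue of $S_\rho$.
\end{lemma}

We say that the eigenvalue (\ref{lead}) {\em comes from the blocks of size $\rho$}.

Now let $\lambda(t)$ be any eigenvalue with $\lambda(0)=\alpha$, without assuming the generic condition. If it is nonreal for small $t>0$, its {\em departure order} is
\[
\nu=\ord\im\lambda(t).
\]
Let $\tau(t)$ be the sum of the terms of $\lambda(t)$ with exponent less than $\nu$. These terms are real. Let $h$ be the least common denominator of their exponents, with $h=1$ if $\tau$ is constant. If (\ref{lead}) holds with $\mu$ real, then $\rho$ divides $h$. If it holds with $\mu$ nonreal, then $\nu=1/\rho$.

If $\lambda(t)$ is simple for small $t>0$, its spectral projector $P(t)$ has norm of exact order $t^{-\kappa}$ for some $\kappa\ge0$. We call $\kappa$ the {\em condition order}. Let $u$ and $u_c$ be unit eigenvectors for $\lambda(t)$ and $\overline{\lambda(t)}$. Then $P=u(\Delta u_c)^\ast/(u_c^\ast\Delta u)$, so $|u_c^\ast\Delta u|$ has exact order $t^\kappa$. Under the generic condition, $\kappa=1-1/\rho$ if $\mu^\rho$ is a simple eigenvalue of $S_\rho$ \cite[Corollary 10]{Xu25}.

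The next lemma will verify the generic condition in our examples.

\begin{lemma}\label{lem:S}
Let $Z(t)$ be a square matrix polynomial whose characteristic polynomial $r(\lambda,t)$ satisfies
\[
r(\lambda,0)=c\lambda^\rho+O(\lambda^{\rho+1}),\qquad r(0,t)=-ct+O(t^2),\qquad c\ne0.
\]
Let $C=\diag(Z(0),Z(0)^\ast)$ and $D=\diag(Z'(0),Z'(0)^\ast)+CX-XC$, with $X$ arbitrary. Then $C$ has exactly two Jordan blocks at $0$, both of size $\rho$, and $W_1=\cdots=W_\rho=S_\rho=I_2$.
\end{lemma}
\begin{proof}
Since $\det Z(t)$ has a simple zero at $0$, the kernel of $Z(0)$ is one-dimensional. So $Z(0)$ has one Jordan block at $0$, and its size is $\rho$. In a Jordan basis, let $z$ be the lower left entry of the corresponding block of $Z'(0)$. Expanding the determinant gives $r(0,t)=-czt+O(t^2)$, so $z=1$. The same argument applies to $Z^\sharp$. The term $CX-XC$ vanishes between left and right null vectors of $C$. Hence $W_\rho=I_2$. Because the two blocks have equal size, a change of Jordan basis changes $W_\rho$ only by a similarity.
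\end{proof}

We also need an invariant from singularity theory. Let $f(x,y)$ be a reduced holomorphic germ with $f(0,0)=0$. Denote by $\beta(f)$ the negative index of the intersection form on the second homology of the Milnor fibre of $f(x,y)+z^2$. Only the following properties are used.

\begin{proposition}[\cite{ArnGV88,Ste77}]\label{pro:beta}
\leavevmode
\begin{enumerate}
\item[(i)] $\beta(f)$ is unchanged by holomorphic changes of coordinates and by multiplication by units.
\item[(ii)] Let $f_\epsilon$ be a holomorphic family with $f_0=f$ and $f_\epsilon(0,0)=0$. For small $\epsilon$, the germ of $f_\epsilon$ at the origin is reduced and $\beta(f_\epsilon)\le\beta(f)$.
\item[(iii)] If $f$ is quasihomogeneous of degree $1$ with weights $1/a$, $1/b$, where $a,b$ are positive integers, then $\beta(f)$ is the number of integer pairs $(i,j)$ with
\[
0<i<a,\qquad 0<j<b,\qquad \tfrac12<\tfrac ia+\tfrac jb<\tfrac32.
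\]
In particular, $\beta(x^2+y^j)=j-1$.
\end{enumerate}
\end{proposition}

Applying (i) and (ii) to $f_1(f_2+\epsilon)$ shows that
\begin{equation}\label{factor}
\beta(f_1)\le\beta(f_1f_2)
\end{equation}
whenever $f_1f_2$ is reduced and $f_1(0,0)=0$.

\section{Departure orders for $\Delta$-Hermitian matrices}\label{sec3}
We first bound $\nu$ and $\kappa$ from above. We then reduce the construction of examples to the construction of one real polynomial, and finally give that polynomial.

\subsection{Upper bounds}
For $N=1$ the following lemma is the estimate used in \cite{GusN00}.

\begin{lemma}\label{lem:global}
Let $p$ be reduced and admissible of degree $2n$, with $p(0,0)=0$. For every integer $N\ge1$,
\[
\beta\bigl(p(\lambda,s^N)\bigr)\le Nn(3n-1)-2n+1.
\]
\end{lemma}
\begin{proof}
Choose $t_0\ne0$ such that $p(\lambda,t_0)$ has simple roots. Let $\widehat p(\lambda,t,z)=z^{2n}p(\lambda/z,t/z)$, and put
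\[
f_\epsilon(\lambda,s)=\widehat p(\lambda,s^N,\epsilon+s^N/t_0).
\]
Then $f_0=\prod_{i=1}^{2n}(\lambda-c_is^N)$ with distinct $c_i$. It is reduced and quasihomogeneous with weights $1/(2n)$ and $1/(2nN)$. Consider the $(2n-1)(2nN-1)$ pairs with $0<i<2n$ and $0<j<2nN$. Exactly $\sum_{i=1}^{n-1}N(n-i)$ of them have $i/(2n)+j/(2nN)\le\frac12$, and by symmetry equally many have $i/(2n)+j/(2nN)\ge\frac32$. Thus
\[
\beta(f_0)=(2n-1)(2nN-1)-Nn(n-1)=Nn(3n-1)-2n+1.
\]
For $\epsilon\ne0$ the function $z=\epsilon+s^N/t_0$ is a unit, and $f_\epsilon=z^{2n}p\bigl(\lambda/z,(sz^{-1/N})^N\bigr)$. Parts (i) and (ii) of Proposition~\ref{pro:beta} finish the proof.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $C,D\in\setC^{2n\times2n}$ be $\Delta$-Hermitian, and let $\lambda(t)$ be an eigenvalue of $C+tD$ with $\lambda(0)$ real.
\begin{enumerate}
\item[(a)] If $\lambda(t)$ is nonreal for small $t>0$, then
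\[
h\nu\le\tfrac32n(n-1)+1.
\]
If also (\ref{lead}) holds, the same bound holds for $\rho\nu$.
\item[(b)] If $C+tD$ has distinct eigenvalues for small $t>0$, then $\kappa\le\frac12n(3n-1)$. If also (\ref{lead}) holds, then
\[
\rho\kappa\le\tfrac12n(3n-1)+\rho-1.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
After a shift, $\lambda(0)=0$.

(a) Replace $p$ by the product of its distinct irreducible factors, and restore the degree $2n$ with factors $\lambda-c$ for distinct large $c$. Both $\lambda(t)$ and $\overline{\lambda(t)}$ remain roots, and Lemma~\ref{lem:global} gives $\beta(p)\le3n(n-1)+1$.

Put $\sigma=t^{1/h}$, so that $\tau(t)=\theta(\sigma)$ for a polynomial $\theta$. Let $g=\prod(\lambda-\lambda_i)$, where the product runs over the roots of $p$ with $\ord(\lambda_i-\tau)\ge\nu$. There are $e\ge2$ such roots. Every conjugation of Puiseux series that fixes $\sigma$ permutes them, so $g$ is holomorphic in $(\lambda,\sigma)$. With $w=\lambda-\theta(\sigma)$,
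\begin{equation}\label{cluster}
g=w^e+\sum_{i=1}^ec_i(\sigma)w^{e-i},\qquad\ord_\sigma c_i\ge ih\nu.
\end{equation}

We first show that $\beta(g)\le\beta(p)$. By the minimality of $h$, the $h$ series $\theta(\zeta\sigma)$, $\zeta^h=1$, differ from one another at orders less than $\nu$ in $t$. So the polynomials $g(\lambda,\zeta\sigma)$ have disjoint sets of roots, all of which are roots of $p$. Define
\[
f_\epsilon(\lambda,t)=\prod_{\sigma^h+\epsilon\sigma=t}g(\lambda,\sigma),
\]
with the $h$ solutions counted with multiplicity. This expression is symmetric in the solutions, so it is holomorphic in $(\lambda,t,\epsilon)$. We have just seen that $f_0$ divides $p$. For small $\epsilon\ne0$, all the solutions are holomorphic near $t=0$, and the one that vanishes at $t=0$ is a local coordinate. In this coordinate, $g$ is a factor of the germ $f_\epsilon$. By (\ref{factor}) and Proposition~\ref{pro:beta},
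\[
\beta(g)\le\beta(f_\epsilon)\le\beta(f_0)\le\beta(p).
\]

Next consider $g+\epsilon w^2$ for small $\epsilon\ne0$. It is reduced and has exactly two roots $w(\sigma)$ that tend to $0$. Suppose one of them has order $\delta<h\nu$ in $\sigma$. Then $w^e+\epsilon w^2$ has order $2\delta$, while by (\ref{cluster}) all other terms have order greater than $e\delta\ge2\delta$. This is impossible, so both roots have order at least $h\nu$. By the Weierstrass preparation theorem and completion of the square, $g+\epsilon w^2$ is equivalent to $w^2+\sigma^j$ with $j\ge2h\nu$. Therefore
\[
2h\nu-1\le j-1\le\beta(g)\le3n(n-1)+1.
\]
If (\ref{lead}) holds, then either $\rho\le h$ or $\rho\nu=1$, which gives the second assertion.

(b) Here $p$ is reduced, and
\[
P(t)=\frac{\adj(\lambda(t)I-C-tD)}{p_\lambda(\lambda(t),t)}.
\]
So $\kappa\le\ell$, where $\ell=\ord p_\lambda(\lambda(t),t)$. We may assume $\ell>0$. Choose $N$ such that $\lambda(s^N)$ is holomorphic in $s$, and put $w=\lambda-\lambda(s^N)$. Then $p(\lambda,s^N)=wf(w,s)$ with $\ord_sf(0,s)=N\ell$. For small $\epsilon\ne0$, the germ $f+\epsilon w$ is a unit times $w-\phi(s)$, where $\ord_s\phi=N\ell$. Hence $w(f+\epsilon w)$ is equivalent to $w^2+s^{2N\ell}$. Proposition~\ref{pro:beta} and Lemma~\ref{lem:global} give $2N\ell-1\le Nn(3n-1)-2n+1$, so
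\begin{equation}\label{deriv}
\ord p_\lambda(\lambda(t),t)\le\tfrac12n(3n-1).
\end{equation}
This argument applies to every reduced admissible polynomial of degree $2n$.

Suppose now that (\ref{lead}) holds with $\rho\ge2$. Adding a real multiple of $I$ to $D$ changes neither $\mu$, $P(t)$ nor $\ell$, so we may assume that $D$ is invertible. Then $p/\det D$ is admissible with the roles of $\lambda$ and $t$ exchanged. Along our branch, orders in $\lambda$ are $\rho$ times orders in $t$, and $p_t=-\lambda'(t)p_\lambda$. So (\ref{deriv}), with the variables exchanged, gives $\rho(\ell+1/\rho-1)\le\frac12n(3n-1)$.
\end{proof}

\begin{remark}
The sum $\tau$ has fewer than $h\nu$ nonconstant terms. So if the series of $\lambda(t)$ has a nonreal coefficient at all, it has one among its first $\frac32n(n-1)+1$ nonzero nonconstant terms.
\end{remark}

\subsection{From polynomials to pencils}
In the rest of this section,
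\[
\Delta=\begin{bmatrix}0&I_n\\I_n&0\end{bmatrix}.
\]
The first step removes the higher powers of $t$ from a $\Delta$-Hermitian matrix polynomial without increasing its size.

\begin{lemma}\label{lem:lin}
Let $A(t)$ be a $2n\times2n$ matrix polynomial with $\Delta$-Hermitian coefficients. Suppose that its characteristic polynomial is admissible and has highest homogeneous part $\prod_i(\lambda-c_it)$, with distinct nonreal $c_i$. Then there is a matrix polynomial $U(t)$ with $\det U=1$ and $U(0)=I$ such that
\[
U^\sharp\Delta U=\Delta,\qquad U^{-1}AU=C+tD,
\]
where $C$ and $D$ are constant $\Delta$-Hermitian matrices.
\end{lemma}
\begin{proof}
We work over the field of formal Laurent series in $1/t$. The degree of a series, vector or matrix is the highest power of $t$ occurring in it. By Hensel's lemma, $A$ has distinct eigenvalues $\lambda_i=c_it+\cdots$ of degree $1$ in this field. They satisfy $\lambda_i^\sharp=\lambda_{i'}$, where $i\mapsto i'$ is an involution without fixed points. Their eigenvectors satisfy $v_i^\sharp\Delta v_j=0$ unless $j=i'$. So there are eigenvector matrices $V$ with
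\begin{equation}\label{normV}
V^\sharp\Delta V=\Pi,
\end{equation}
where $\Pi$ is the permutation matrix of the involution. For such a $V$ put
\[
\mathcal N(V)=\{f\in\setC[t]^{2n}:\ \deg V^{-1}f\le-1\}.
\]
The elements of this space have bounded degree, so its dimension over $\setC$ is finite. Choose $V$ for which the dimension is least.

We claim that $\mathcal N(V)=0$. Otherwise take $0\ne f\in\mathcal N(V)$. After multiplying $f$ by a power of $t$, we may assume that some entry $\xi_i$ of $\xi=V^{-1}f$ has degree exactly $-1$. Form $\widetilde V$ by replacing $v_i$ with $t^{-1}v_i$ and $v_{i'}$ with $tv_{i'}$. It still satisfies (\ref{normV}). Let $g\in\mathcal N(\widetilde V)$ and $\eta=V^{-1}g$. Then
\[
\deg\eta_i\le-2,\qquad\deg\eta_{i'}\le0,\qquad\deg\eta_j\le-1\quad(j\ne i,i').
\]
Hence $f^\sharp\Delta g=\xi^\sharp\Pi\eta$ equals $\xi_i^\sharp\eta_{i'}$ plus terms of degree at most $-2$. It is a polynomial of negative degree, so it is zero. This forces $\deg\eta_{i'}\le-1$, that is, $g\in\mathcal N(V)$. Thus $\mathcal N(\widetilde V)\subseteq\mathcal N(V)$. Since $f\notin\mathcal N(\widetilde V)$, this contradicts the choice of $V$.

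Now let $U$ range over the matrix polynomials with nonzero constant determinant. By the claim, every column of $M=V^{-1}U$ has nonnegative degree. Choose $U$ so that the sum of these degrees is least. The leading coefficient vectors of the columns of $M$ are then linearly independent. Indeed, given a dependence, we could lower the degree of a column of highest degree in it by adding polynomial multiples of the others. So the sum of the column degrees equals $\deg\det M$, which is $0$ by (\ref{normV}). It follows that $M$ and $M^{-1}$ have degree $0$.

The matrix polynomials
\[
U^\sharp\Delta U=M^\sharp\Pi M,\qquad U^{-1}AU=M^{-1}\diag(\lambda_i)M
\]
therefore have degrees at most $0$ and $1$. Replace $U$ by $UU(0)^{-1}$. Then $U^\sharp\Delta U=\Delta$, and $\Delta U^{-1}AU=U^\sharp\Delta AU$ has Hermitian coefficients.
\end{proof}

\begin{proposition}\label{pro:real}
Let $p(\lambda,t)$ be a real admissible polynomial of degree at most $2n$ with the following properties.
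\begin{enumerate}
\item[(i)] $p(\lambda,0)\ne0$ for all real $\lambda\ne0$.
\item[(ii)] Near the origin, $p$ is a unit times $(\lambda^\rho-a(t))^2+b(t)$, where $a$ and $b$ are real convergent power series, $a=t+O(t^2)$, and $b$ has finite order $K\ge4$ and a positive leading coefficient.
\end{enumerate}
Then there are $\Delta$-Hermitian $C,D\in\setC^{2n\times2n}$ such that
\begin{enumerate}
\item[(a)] $C$ has exactly two Jordan blocks at $0$, both of size $\rho$, and $W_1=\cdots=W_\rho=S_\rho=I_2$;
\item[(b)] the eigenvalues of $C+tD$ are distinct and nonreal for small $t>0$;
\item[(c)] one of them is $\lambda(t)=t^{1/\rho}+o(t^{1/\rho})$, with
\[
\nu=\frac K2-1+\frac1\rho,\qquad\kappa\ge\nu-\frac2\rho.
\]
\end{enumerate}
\end{proposition}
\begin{proof}
We begin by normalizing $p$. By (i) and (ii), it has no real root for small $t>0$. Replace it by the product of its distinct irreducible factors. This real polynomial still satisfies (i) and (ii), because the germ in (ii) is reduced. Its degree is even, since it has no real root. Multiplying by factors $\lambda^2+c^2$ with distinct large $c>0$, we may assume that $p$ is reduced of degree $2n$.

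Choose $t_0>0$ such that $p(\lambda,t_0)$ has distinct nonreal roots, and replace $p$ by
\[
z^{2n}p(\lambda/z,t/z),\qquad z=1+t/t_0.
\]
Properties (i) and (ii) persist with the same $K$, since $a$ and $b$ become $z^\rho a(t/z)$ and $z^{2\rho}b(t/z)$. The highest homogeneous part of $p$ is now of the form required in Lemma~\ref{lem:lin}.

Next we build a matrix polynomial with characteristic polynomial $p$. Group the roots according to whether they tend to $0$, to the upper half plane, or to the lower half plane. This gives
\[
p=\bigl((\lambda^\rho-a)^2+b\bigr)\,q\,q^\sharp,
\]
where $q$ is monic of degree $n-\rho$ in $\lambda$, is holomorphic in $t$, and has $q(0,0)\ne0$. Take a polynomial $r$, monic of degree $n$ in $\lambda$, with $r\equiv(\lambda^\rho-a)q$ modulo $t^4$. Then $p-rr^\sharp$ is real and divisible by $t^4$. If its coefficient of $\lambda^{2n-1}$ is $c(t)$, add $\frac12c(t)\lambda^{n-1}$ to $r$. This preserves the congruence and makes the degree of $p-rr^\sharp$ in $\lambda$ at most $2n-2$. Hence
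\[
p=rr^\sharp-t^4v^T\Gamma(t)v,\qquad v=[1,\lambda,\ldots,\lambda^{n-1}]^T,
\]
for a real symmetric matrix polynomial $\Gamma$.

Let $e_n$ be the last coordinate vector, and let $Z(t)$ be the companion matrix with $(\lambda I-Z)v=re_n$. Put
\[
A(t)=\begin{bmatrix}Z(t)&t^2e_ne_n^T\\t^2\Gamma(t)&Z^\sharp(t)\end{bmatrix}.
\]
Its coefficients are $\Delta$-Hermitian. It is a rank one modification of a block triangular matrix, and
\[
(\lambda I-Z)^{-1}e_n=v/r,\qquad e_n^T(\lambda I-Z^\sharp)^{-1}=v^T/r^\sharp.
\]
The rank one update formulas show that $\det(\lambda I-A)=p$, and that the upper right block of $(\lambda I-A)^{-1}$ is
\begin{equation}\label{res}
t^2vv^T/p.
\end{equation}

Lemma~\ref{lem:lin} gives $C+tD=U^{-1}AU$, with $C=A(0)$ and $D=A'(0)+CU'(0)-U'(0)C$. So (a) follows from Lemma~\ref{lem:S}. Part (b) holds because the characteristic polynomial is $p$. The eigenvalue
\[
\lambda(t)=a^{1/\rho}\bigl(1+\imath\sqrt b/a\bigr)^{1/\rho}
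\]
has $\nu=K/2-1+1/\rho$. At this eigenvalue $p_\lambda$ has the order of $\lambda^{\rho-1}\sqrt b$, which is $K/2+1-1/\rho$. By (\ref{res}), the corresponding spectral projector of $A(t)$ has the entry $t^2/p_\lambda$. Since $U(0)=I$, we obtain $\kappa\ge K/2-1-1/\rho$.
\end{proof}

\subsection{Examples with late departure}
Fix an odd integer $k\ge3$. Let $g_0,g_1,g_2$ be the roots of the cubic equation
\[
g(g-x)(g-z)=y^3,
\]
and put $Y_i=g_i^k(g_i-z+y)$. Define
\begin{equation}\label{defF}
F(x,y,z)=Y_0^2+Y_1^2+Y_2^2-2Y_0Y_1-2Y_0Y_2-2Y_1Y_2.
\end{equation}
This expression is symmetric in the roots, so $F$ is a homogeneous polynomial of degree $2k+2$ with integer coefficients. For $y=0$ the roots are $0,x,z$, and so
\begin{equation}\label{Fline}
F(x,0,z)=x^{2k}(x-z)^2.
\end{equation}

\begin{lemma}\label{lem:curve}
For sufficiently small $\epsilon>0$, the polynomial
\[
f(y,\xi)=\frac{F(\xi+y/\epsilon,\,y,\,1)}{F(1/\epsilon,\,1,\,0)}
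\]
is real and admissible of degree $2k+2$, and $f(y,0)>0$ for real $y\ne0$. Near the origin it is a unit times $(y-a_0(\xi))^2+b_0(\xi)$, where $a_0$ and $b_0$ are real power series with
\[
a_0=O(\xi^k),\qquad b_0=4\xi^{3k^2}(1+O(\xi)).
\]
\end{lemma}
\begin{proof}
{\em Step 1: the form of $F$ at the origin.} Let $z=1$ and let $(x,y)$ be near $(0,0)$. Let $g_2$ be the root near $1$. It is holomorphic, and $g_2\equiv1$ modulo $y^3$. The other two roots satisfy
\[
g_0+g_1=x+1-g_2,\qquad g_0g_1=y^3/g_2.
\]
So their symmetric polynomials are holomorphic and agree modulo $y^3$ with those of $0$ and $x$. It follows that
\[
L:=Y_2-Y_0-Y_1=y+x^k(1-x-y)+O(y^3),\qquad Y_0Y_1=y^{3k}E,
\]
where $L$ and $E$ are real power series and $E(0,0)=1$. By (\ref{defF}),
\begin{equation}\label{Flocal}
F(x,y,1)=L^2-4y^{3k}E.
\end{equation}

{\em Step 2: positivity on a line.} We show that for small $\epsilon>0$,
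\begin{equation}\label{pos}
F(x,\epsilon x,z)>0\qquad\text{for all real $x,z$ with $x\ne0$}.
\end{equation}
By (\ref{Fline}) and compactness of the real projective line, it suffices to check this near the two points $(x,y,z)=(0,0,1)$ and $(1,0,1)$, in neighborhoods that do not depend on $\epsilon$.

Near the first point, $y=\epsilon x$ and $x^k(1-x-y)$ have the same sign, since $k$ is odd. Thus $|L|\ge|y|/2$, and (\ref{Flocal}) is positive for $y\ne0$.

Near the second point, $y=\epsilon x>0$. Let $g_0$ be the root near $0$. It is real and positive, and the other two roots are near $1$. Vieta's formulas give
\[
(g_1-g_2)^2=(x-1)^2+2(x+1)g_0-3g_0^2\ge g_0.
\]
So $g_1$ and $g_2$ are real. The derivative of $g\mapsto g^k(g-1+y)$ is close to $1$ between them, and hence $(Y_1-Y_2)^2\ge g_0/4$. Since $Y_0=O(g_0^k)$,
\[
F=(Y_1-Y_2)^2+Y_0(Y_0-2Y_1-2Y_2)>0.
\]
This proves (\ref{pos}). In particular $F(1/\epsilon,1,0)>0$, so $f$ is well defined and admissible, and $f(y,0)>0$ for real $y\ne0$.

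{\em Step 3: the two small roots.} Regard $L$ as a function of $(y,\xi)$, where $x=\xi+y/\epsilon$. Then $L(0,\xi)=\xi^k(1-\xi)$ and $L_y(0,0)=1$. By (\ref{Flocal}), $f(y,0)$ has a double zero at $0$. The Weierstrass preparation theorem gives the stated factorization with real $a_0$ and $b_0$.

Let $y_\pm$ be the two small roots, and let $\xi\to0^+$. At these roots $L^2=4y^{3k}E$, so $L=o(y)$. On the other hand, $L=\xi^k(1-\xi)+y(1+o(1))$. Therefore $y_\pm=-\xi^k(1+o(1))$, which gives $a_0=O(\xi^k)$. Since $k$ is odd, it also gives
\[
L(y_\pm,\xi)^2=-4\xi^{3k^2}(1+o(1)).
\]
So $y_+$ and $y_-$ are nonreal and conjugate, and the same is true of the two values of $L$. Finally, $L(y_+,\xi)-L(y_-,\xi)=(y_+-y_-)(1+o(1))$. Hence
\[
b_0=-\tfrac14(y_+-y_-)^2=4\xi^{3k^2}(1+o(1)).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:ex}
Let $\rho\ge1$, let $k\ge3$ be odd, and let $n\ge\rho(k+1)$. There are $\Delta$-Hermitian matrices $C,D\in\setC^{2n\times2n}$ with properties (a) and (b) of Proposition~\ref{pro:real} such that $C+tD$ has an eigenvalue $t^{1/\rho}+o(t^{1/\rho})$ with
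\[
\nu=\frac32\rho k^2-1+\frac1\rho,\qquad\kappa\ge\nu-\frac2\rho.
\]
\end{theorem}
\begin{proof}
With $f$ from Lemma~\ref{lem:curve}, put
\[
p(\lambda,t)=f(\lambda^\rho-t,\,t^\rho).
\]
This polynomial is real and admissible of degree $2\rho(k+1)$. It satisfies the hypotheses of Proposition~\ref{pro:real} with $a=t+a_0(t^\rho)$, $b=b_0(t^\rho)$ and $K=3\rho k^2$.
\end{proof}

\section{Departure orders for Hamiltonian matrices}\label{sec4}
Let $H$ and $T$ be Hamiltonian. For an eigenvalue $\imath\lambda(t)$ of $H+tT$ with $\lambda(0)$ real, we define $\nu$, $h$, $\kappa$ and the generic condition by means of $C=-\imath H$ and $D=-\imath T$. Thus $\nu$ is the order of the real part of the eigenvalue.

\subsection{The general case}
The unitary matrix $X=\diag(I_n,\imath I_n)$ satisfies $X^\ast(-\imath J_n)X=\left[\begin{smallmatrix}0&I_n\\I_n&0\end{smallmatrix}\right]$. So the matrices of Theorem~\ref{thm:ex} give Hamiltonian matrices $H=\imath XCX^\ast$ and $T=\imath XDX^\ast$.

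\begin{theorem}\label{thm:ham}
Let $n\ge4\rho$. Consider all Hamiltonian $H,T\in\setC^{2n\times2n}$ that satisfy the generic condition at an imaginary eigenvalue of $H$, and all eigenvalues of $H+tT$ that come from its blocks of size $\rho$ and leave the axis. Let $\nu_\rho(n)$ be the supremum of their departure orders. Let $\kappa_\rho(n)$ be the supremum of their condition orders, taken over those pencils with distinct eigenvalues for small $t>0$. Then
\begin{align*}
\tfrac32(n-3\rho)^2-\rho+1&\le\rho\,\nu_\rho(n)\le\tfrac32n(n-1)+1,\\
\tfrac32(n-3\rho)^2-\rho-1&\le\rho\,\kappa_\rho(n)\le\tfrac12n(3n-1)+\rho-1.
\end{align*}
In particular, both $\nu_\rho(n)$ and $\kappa_\rho(n)$ equal $\frac3{2\rho}n^2+O(n)$.

Both lower bounds are met by a single pencil. In it, $H$ has exactly two Jordan blocks at $0$, both of size $\rho$, one has $S_\rho=I_2$, and $H+tT$ has no imaginary eigenvalue for small $t>0$.
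\end{theorem}
\begin{proof}
The upper bounds follow from Lemma~\ref{lem:lid} and Theorem~\ref{thm:upper}. For the lower bounds, apply Theorem~\ref{thm:ex} with the largest odd $k\le n/\rho-1$. Then $k\ge3$ and $\rho k>n-3\rho$.
\end{proof}

\begin{remark}
In this example $S_\rho$ has a positive semisimple eigenvalue. Of the sufficient conditions for staying on the axis in \cite[Section 4.3]{Xu25}, only the equality of the signs fails. The Jordan structure at $0$ and the matrices $W_j$ do not depend on $n$. So neither $\nu$ nor $\kappa$ can be bounded in terms of these data.
\end{remark}

\subsection{A special case}
The Hamiltonian matrices of linear quadratic control have the form
\begin{equation}\label{lq}
H+tT=\begin{bmatrix}A(t)&-G(t)\\-Q(t)&-A(t)^\ast\end{bmatrix},\qquad G(t)\ge0,\quad Q(t)\ge0\quad(0\le t\le t_0),
\end{equation}
for some $t_0>0$. For this class the constant $\frac32$ drops to $1$, and the maximum can be found exactly.

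\begin{theorem}\label{thm:lq}
Let $H+tT$ have the form (\ref{lq}) and size $2n$. Let $\imath\lambda(t)$ be an eigenvalue that starts on the imaginary axis and leaves it.
\begin{enumerate}
\item[(a)] One has $h\nu\le n^2$. The value $\nu=n^2$ is attained in this class for every $n$.
\item[(b)] If (\ref{lead}) holds with $\mu$ real, then $\rho\nu\le n^2-\rho+1$. If $n\ge2$ and $\rho$ divides $n$, equality is attained in this class by a pencil satisfying the generic condition, with two Jordan blocks of size $\rho$ and $S_\rho=I_2$.
\end{enumerate}
\end{theorem}
\begin{proof}
{\em Step 1: a sum of squares.} After a shift, $\lambda(0)=0$. The matrices $G(t)$ and $Q(t)$ are convex combinations of their values at $0$ and $t_0$. So
\[
G=B\Omega B^\ast,\qquad Q=E^\ast\Omega E,\qquad\Omega=\diag(tI_n,(t_0-t)I_n),
\]
with constant $B$ and $E$. For real $\lambda$ and $0<t<t_0$, put $R=\imath\lambda I-A(t)$. When $R$ is invertible, a Schur complement gives
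\[
p(\lambda,t)=|\det R|^2\det(I+M^\ast M),\qquad M=\Omega^{1/2}ER^{-1}B\Omega^{1/2}.
\]
By the Cauchy--Binet formula, $\det(I+M^\ast M)$ is the sum of the squared moduli of all minors of $M$, including the empty one. The product of $\det R$ with a $j\times j$ minor of $ER^{-1}B$ is, up to sign, the determinant of $R$ bordered by $j$ constant rows and columns. It is therefore a polynomial of total degree at most $n-j$. Separating real and imaginary parts, we obtain a polynomial identity
\begin{equation}\label{sos}
p=f^2\sum_iw_i(t)f_i^2,\qquad\deg(ff_i)\le n-j_i,\qquad\ord w_i\le2j_i.
\end{equation}
Here the $j_i$ are nonnegative integers and the $w_i$ are positive on $(0,t_0)$. The polynomials $f,f_i$ are real and nonzero, and $f$ is chosen so that the $f_i$ have no common factor.

{\em Step 2: two curves with high contact.} Put $\delta=0$ for (a) and $\delta=1-1/\rho$ for (b). We claim that there are nonzero polynomials $\chi,\psi$ of degree at most $n$, and a root $\eta(t)=\tau(t)+O(t^\nu)$ of $\chi$, such that
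\begin{equation}\label{contact}
\nu+\delta\le\ord\psi(\eta(t),t)<\infty.
\end{equation}
We use the following observation. Near the origin, a polynomial with such a root $\eta$ is the product of a unit, a power of $t$, and factors $\lambda-\eta_l(t)$ with $\eta_l(0)=0$. In case (b), the $\eta_l$ include $\rho-1$ conjugates of $\eta$ with leading terms $\zeta\mu t^{1/\rho}$, where $\zeta^\rho=1$ and $\zeta\ne1$. At any $\lambda=\tau+O(t^\nu)$, these factors together have order $\delta$.

If $\lambda(t)$ is a root of $f$, let $\chi$ be the product of the distinct irreducible factors of $f$. It has the simple roots $\lambda(t)$ and $\overline{\lambda(t)}$. By the observation, (\ref{contact}) holds with $\eta=\lambda$ and $\psi=\chi_\lambda$.

Otherwise $\lambda(t)$ is a root of the sum in (\ref{sos}). As $t\to0^+$,
\[
\sqrt{w_i(t)}\,f_i(\tau(t)+\xi t^\nu,t)=t^{m_i}\bigl(\pi_i(\xi)+o(1)\bigr),
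\]
locally uniformly in $\xi\in\setC$, for some exponents $m_i$ and nonzero real polynomials $\pi_i$. Let $m=\min m_i$. The limit of $(\lambda(t)-\tau(t))/t^\nu$ is a zero of $\sum_{m_i=m}\pi_i^2$. So one of these $\pi_i$, say $\pi_1$, is not constant. By Hurwitz's theorem, $\chi=f_1$ has a root $\eta=\tau+O(t^\nu)$. The observation then gives $m=m_1\ge\nu+\delta$. Since the $f_i$ have no common factor, one of them, say $f_2$, does not vanish identically on $\eta$. The polynomial $\psi=t^{j_2}f_2$ has degree at most $n$, and its order on $\eta$ is at least $m_2\ge m$. This proves (\ref{contact}).

{\em Step 3: the upper bounds.} Let $\phi$ be the irreducible factor of $\chi$ with root $\eta$. It does not divide $\psi$. The branch defined by $\eta$ has ramification index over $t$ divisible by $h$. So the curves $\phi=0$ and $\psi=0$ meet at the origin with multiplicity at least $h(\nu+\delta)$. B\'ezout's theorem gives $h(\nu+\delta)\le n^2$. Both inequalities follow, since $h\ge\rho$ in case (b).

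{\em Step 4: equality.} For $n=1$, the pencil $\diag(t,-t)$ has $\nu=1$. Let $n\ge2$ and let $\rho$ divide $n$. Consider
\[
y-t^n+\imath y^{n/\rho},\qquad y=\lambda^\rho-t.
\]
Up to a nonzero scalar, this polynomial is admissible of degree $n$. Every complex ternary form of degree $n$ is the determinant of an $n\times n$ matrix of linear forms \cite{Dic21}. So our polynomial is a scalar multiple of $\det(\lambda I-Z(t))$ for some $Z(t)=Z_0+tZ_1$ of size $n$. Take $A=\imath Z$ and $G=Q=0$. Lemma~\ref{lem:S} gives the Jordan structure and $S_\rho=I_2$.

The small solution $y(t)$ of $y+\imath y^{n/\rho}=t^n$ has order $n$, and its imaginary part has order $n^2/\rho$. Hence $\lambda(t)=(t+y(t))^{1/\rho}$ has $\nu=n^2/\rho-1+1/\rho$. This gives equality in (b), and for $\rho=1$ also in (a).
\end{proof}

\begin{remark}
For $n=1$ and $n=2$ one has $n^2=\frac32n(n-1)+1$, so the bound of Theorem~\ref{thm:upper}(a) is attained. For $n=6$, Theorem~\ref{thm:ex} with $\rho=1$ and $k=5$ gives $\nu=75/2>36$. So Theorem~\ref{thm:lq} fails without the semidefiniteness assumption.
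\end{remark}

\section{Conclusions}\label{sec5}
In the cases that \cite{Xu25} leaves to higher order terms, a departure from the imaginary axis can remain invisible up to an order quadratic in the size of the whole matrix. For complex Hamiltonian pencils of size $2n$ under the generic condition, the worst order for blocks of size $\rho$ is $\frac3{2\rho}n^2+O(n)$. When the perturbed eigenvalues are distinct, the worst order of the indefinite inner product of the eigenvectors is given by the same formula. For pencils of the form (\ref{lq}) the worst departure order is exactly $n^2$.

We have not determined the linear terms in Theorem~\ref{thm:ham}, and we have not treated real Hamiltonian matrices. In our examples, other eigenvalues lie at a fixed distance from the axis. We do not know whether the constant $\frac32$ can be reached when all other eigenvalues are required to stay on it.

\end{document}
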